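# Minimax rates for smooth neighborhood recommender systems with independent pair covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Wang, Shen and Qu (2019) study an $n\times m$ preference matrix that has rank $K$ and is Hölder smooth in independent user-item covariates, and they bound the prediction error by a nonparametric rate. We determine how far that bound can be improved. Let $n\le m$, let $K$ be at most a small constant times $n$, and suppose that the networks are absent, or fixed and dense. Write $s=\alpha/d$, where $\alpha\le1$ is the smoothness and $d$ is the intrinsic dimension of the covariates. We prove that, with high probability, low rank and smoothness force the matrix to be nearly constant on a bounded number of blocks, even if it is chosen after seeing the covariates. For Hölder constant one, its largest possible root mean square deviation has exact order
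$$\Big(\frac{K}{n^2m}\Big)^{s}+\frac{\sqrt{K/n}}{(nm)^{s}}+\Big(\frac K{nm}\Big)^{s+1/2}.$$
For Gaussian noise and comparable sampling probabilities, this yields the minimax rate up to constants, except when $1/2<s<1$ and $K^{2s}>m$. For $\alpha=d=1$, the published bound $K^{1/6}|\Omega|^{-1/3}\log(nm)$ from $|\Omega|$ ratings improves to the optimal $|\Omega|^{-1/2}$, which is attained without using the continuous covariates.

**Keywords:** Hölder smoothness, Latent factor model, Matrix rigidity, Minimax lower bound, Random matrices.

## 1. Introduction

A recommender system must fill in a large preference matrix from few ratings, and so it relies on structural assumptions. Two common ones are that a few latent factors explain the preferences, and that user-item pairs with similar covariates receive similar ratings.

Each assumption is well understood separately. For bounded $n\times m$ matrices of rank $K$ with $n\le m$, the optimal error from $|\Omega|$ noisy ratings is of order $(Km/|\Omega|)^{1/2}$ (Koltchinskii et al., 2011; Klopp, 2015). For Hölder regression it is $|\Omega|^{-\alpha/(2\alpha+d)}$ (Stone, 1982). The two are compatible when side information is attached to rows and columns (Koltchinskii and Rangel, 2013; Yu, 2021; Chhor et al., 2024; Agarwal et al., 2026). Dai et al. (2019) instead attach an independent covariate to every pair. They smooth the ratings over covariate and network neighborhoods, factorize the result, and obtain the error bound
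$$|\Omega|^{-\alpha/(2\alpha+1)}K^{1/(4\alpha+2)}\log(nm).\tag{1}$$
They give no lower bound, and their proof gains nothing from the rank constraint.

There are known signs that independent pair covariates conflict with low rank. Panel regression uses the high rank of such regressors to separate them from latent factors (Bai, 2009; Moon and Weidner, 2018). Counting arguments show that a random sign matrix has high sign rank (Alon et al., 1985), even after many entries are changed (Alman and Williams, 2017). These results do not determine how much a smooth matrix of low rank can vary.

Three difficulties arise in answering that question. First, the matrix may depend on the covariates, so there is no fixed random matrix to analyze. Second, the decisive constraints can come from pairs much closer than typical nearest neighbors. Third, a low-rank matrix can concentrate on a few entries of many different magnitudes, which sign patterns do not detect.

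In this article, we find the largest possible variation up to constants, for dense networks and all ranks up to a constant fraction of $n$. No incoherence condition is needed. For a square matrix of bounded rank and $\alpha/d\le1/2$, the answer is $n^{-3\alpha/d}$, which is smaller even than the increment $n^{-2\alpha/d}$ allowed between nearest neighbors. We deduce the minimax prediction rate outside the one regime named in the abstract, and show that (1) can be improved by a power for every $\alpha\le1$. To our knowledge, (1) was the best bound available for this model.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 constructs the extremal matrices, and Section 6 concludes. Proofs are in the Appendix.

## 2. Smooth latent factors

Let $n\le m$, transposing if necessary, and put $N=nm$. Letters $a,b$ denote user-item pairs, also called entries. Entry $a$ has covariate $x_a$ and rating $r_a=\theta_a+\varepsilon_a$. All covariates are known, and the rating is observed when $a\in\Omega$.

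There is a symmetric network on users and another on items. We call $a=(u,i)$ and $b=(u',i')$ *neighbors*, written $a\sim b$, if $u$ is linked to $u'$ and $i$ to $i'$. An absent network is treated as complete, with loops.

Fix $0<\alpha\le1$ and $c_1,L>0$. The parameter space $\Theta$ of Dai et al. (2019) consists of the matrices with $\operatorname{rank}\theta\le K$, $\|\theta\|_\infty\le L$ and
$$|\theta_a-\theta_b|\le c_1\sqrt K\max\{\|x_a-x_b\|^\alpha,\ 1(a\not\sim b)\}\quad\text{for all }a,b.\tag{2}$$
We allow $\theta$ to be chosen after the covariates are drawn, which gives the model its widest meaning.

A matrix is *smooth* if $|\theta_a-\theta_b|\le\|x_a-x_b\|^\alpha$ whenever $a\sim b$. Let $\mathcal H_K$ be the set of smooth matrices of rank at most $K$, so that $\Theta\subset c_1\sqrt K\,\mathcal H_K$. Write $\mathrm{RMSE}(\theta,\theta')=N^{-1/2}\|\theta-\theta'\|_F$, with the same notation for the distance to a set.

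## 3. Methods

### 3.1. Network blocks

We first group users and items using only the networks. A *block* is the product of a user group and an item group.

**Lemma 1** *Suppose every user has at least $c_0n$ links and every item at least $c_0m$. There are $C,\beta>0$, depending only on $c_0$, such that for $n\ge C$ the users and the items can each be partitioned into at most $C$ groups with the following properties. Every block $V$ has $|V|\ge\beta N$ and lies in a set $B$ of entries such that*

*(a) the indicator matrix of $B$ has rank at most 3;*

*(b) every $a\in B$ has at least $\beta N$ neighbors in $B$;*

*(c) for every matrix $\theta$ there is $t\in\mathbb R$ with*
$$\sum_{a,b\in B,\ a\sim b}(\theta_a-\theta_b)^2\ge\beta N\sum_{a\in B}(\theta_a-t)^2.$$

*If both networks are equivalence relations, the groups can be taken to be their classes.*

The last case covers absent networks and networks defined by equality of discrete covariates. Let $\mathcal B$ be the space of matrices that are constant on every block.

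### 3.2. Estimators

The *block mean estimator* predicts each entry by the average observed rating in its block, or by zero if there is none. For equivalence networks, it is the smoother of Dai et al. (2019) with an infinite window. Their unpenalized criterion then takes a best rank-$K$ approximation, which at most doubles the error on $\Theta$.

When $\alpha/d$ is small and ratings are plentiful, we also use the usual *spectral estimator*. It is a best rank-$K$ approximation of the matrix $\tilde r_a=1(a\in\Omega)r_a/p_a$, where $p_a$ is the probability of observing $a$. Only this estimator requires the $p_a$ to be known.

## 4. Theory

Fix $d>0$ and $0<c_0<1$, and put $s=\alpha/d$.

**Assumption 1.** The $x_a$ are independent and take values in a Euclidean set $\mathcal X$ of diameter at most one. For all $a$, all $x\in\mathcal X$ and $0<t\le1$,
$$c_0t^d\le P(\|x_a-x\|\le t)\le t^d/c_0.$$

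Dai et al. (2019) assume independent, identically distributed covariates. To derive (1), they use that the distance to a given covariate has a density bounded above and below, which corresponds to $d=1$. Assumption 1 also covers densities bounded above and below on a $d$-dimensional cube, and these may differ between entries.

**Assumption 2.** The networks are nonrandom. Every user has at least $c_0n$ links and every item at least $c_0m$.

This is the fixed-network form of their requirement that connection probabilities be bounded away from zero. Random networks with these degrees are covered by conditioning, provided they are independent of the covariates.

Define
$$w_1=\Big(\frac K{nN}\Big)^s,\qquad w_2=N^{-s}\sqrt{\frac Kn},\qquad w_3=\Big(\frac KN\Big)^{s+1/2},\qquad W=w_1+w_2+w_3.$$
The positive constants $c_*,c,C$ below depend only on $\alpha,d,c_0$ and, in statements about ratings, on $c_1,L,\sigma$.

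**Theorem 1** *Suppose Assumptions 1 and 2 hold and $1\le K\le c_*n$. With probability at least $1-1/N$,*
$$cW\le\sup_{\theta\in\mathcal H_K}\mathrm{RMSE}(\theta,\mathcal B)\le CW.$$

Without networks, the supremum is the largest standard deviation of the entries of a matrix $(f(x_a))$ of rank at most $K$, over all $f$ with Hölder constant one. The term $w_1$ dominates when $s\le1/2$. When $s>1/2$, the term $w_2$ dominates for $K^{2s}\le m$, and $w_3$ dominates otherwise. Some restriction on $K$ is necessary, since the rank constraint is void at $K=n$.

**Assumption 3.** Given the covariates, entries are observed independently with probabilities $p_a\in[c_0p,p]$, where $p\le1$ and $\nu=pN\ge1$. The errors are independent $N(0,\sigma^2)$ variables, independent of the covariates and of $\Omega$, with $\sigma>0$ fixed.

Thus $\nu$ is of the order of the expected number of ratings. The $p_a$ may depend on the covariates, but we require them to be comparable. Define the minimax error $\mathcal R$ by
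$$\mathcal R^2=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\{\mathrm{RMSE}^2(\hat\theta,\theta)\mid (x_a)\}.$$

**Theorem 2** *Suppose Assumptions 1–3 hold and $1\le K\le c_*n$. With probability at least $1-1/N$, the block mean estimator has root mean squared error at most $C(\nu^{-1/2}+\sqrt K\,W)$ uniformly on $\Theta$, and*
$$\mathcal R\le C\Big(\nu^{-1/2}+\min\Big\{\sqrt K\,W,\ \sqrt{Km/\nu},\ 1\Big\}\Big).$$
*If $K^{2s}\le m$ or $s\ge1$, the reverse inequality holds on the same event, with $c$ in place of $C$.*

The condition $K^{2s}\le m$ is automatic when $s\le1/2$.

**Corollary 1** *Under the conditions and on the event of Theorem 2, the following hold.*

*(i) If $\alpha=d=1$, then $\mathcal R\asymp\nu^{-1/2}$, and block means attain this rate.*

*(ii) Let $d=1$ and $\eta=\nu^{-\alpha/(2\alpha+1)}K^{1/(4\alpha+2)}$. If $\eta\le1$, block means have error at most $C\eta^{1+\min(2\alpha,1/2)}$.*

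*(iii) If $K=O(1)$ and $m=O(n)$, then $\mathcal R\asymp\nu^{-1/2}+\min\{n^{-3\alpha/d},\sqrt{n/\nu}\}$.*

Part (ii) improves (1) by a power. In part (iii), the rate is parametric at every sample size exactly when $\alpha\ge d/3$. In the sparse regime $\nu\asymp n$ emphasized by Dai et al. (2019), it is parametric exactly when $\alpha\ge d/6$.

The conflict between the two structures persists when the true matrix is only approximately of low rank.

**Theorem 3** *Under the conditions of Theorem 1, with probability at least $1-1/N$, every smooth matrix $\theta$ of any rank and every matrix $\vartheta$ of rank at most $K$ satisfy*
$$\mathrm{RMSE}(\vartheta,\theta)\ge c\,\mathrm{RMSE}(\theta,\mathcal B)-C(N^{-s}+w_3).$$

This lower bound applies to every recommender with $K$ latent factors, whatever its weights, window or penalty. Up to a constant factor and the stated remainder, none approximates a smooth matrix better than block constants do.

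## 5. Extremal examples

Three constructions give the three terms of $W$. All satisfy the Hölder inequality for every pair of entries, so they apply to any network.

### 5.1. Isolated strips

For an integer $1\le\mu\le n/K$, fix $K$ disjoint sets of $\mu$ users. A *strip* is the product of one such set and a single item, so there are $Km$ strips. Define $\rho$ by $(2\rho)^d=c_0/(8\mu N)$. A strip is *isolated* if each of its covariates is farther than $\rho$ from every other covariate.

**Lemma 2** *Under Assumption 1, at least $Km/2$ strips are isolated with probability at least $1-e^{-Km/24}$.*

For $0<t\le\rho^\alpha/2$ and arbitrary signs, let
$$\theta=\sum_{S\text{ isolated}}\pm t\,1_S.\tag{3}$$
This matrix is smooth and has at most $K$ distinct nonzero rows, so it belongs to $\mathcal H_K$. At $t=\rho^\alpha/2$, its root mean square is of order $(\mu N)^{-s}(K\mu/n)^{1/2}$. The choice $\mu=\lfloor n/K\rfloor$ gives $w_1$, and $\mu=1$ gives $w_2$.

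### 5.2. A single peak

Fix $z\in\mathcal X$, now let $\rho^d=c_0K/(2N)$, and put
$$\theta_a=(\rho^\alpha-\|x_a-z\|^\alpha)_+.\tag{4}$$
This matrix is smooth because $\|x-x'\|^\alpha$ is a metric. By Chernoff's inequality, with probability at least $1-2e^{-cK}$, at most $K$ covariates lie within $\rho$ of $z$ and at least $cK$ lie within $\rho/2$. The matrix then has rank at most $K$ and root mean square at least $cw_3$.

## 6. Summary

With independent pair covariates, dense networks and $K\le c_*n$, a smooth matrix of rank $K$ lies within order $W$ of a block constant matrix, and this order is attained. The bound (1) is therefore far from optimal, and for $\alpha=d=1$ the continuous covariates do not improve the rate at all.

For $1/2<s<1$ and $K^{2s}>m$, Theorem 1 is sharp but we have not determined the minimax prediction rate. Sparse networks are not covered. Neither are covariates formed by joining user features to item features, as in the data analysis of Dai et al. (2019), since these are dependent across pairs. Our results suggest that an explanation of the method's empirical success must use such structure.

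## Appendix: technical proofs

Since $1\le K\le c_*n$, taking $c_*$ small makes $n$, $m$ and $n/K$ as large as needed. A *$\pi$-random set* contains each entry independently, with probability at most $\pi$. Besides standard concentration, symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), we use five facts.

**(F1)** The matrices of rank at most $k$ and unit Frobenius norm have an $\epsilon$-net of size $(9/\epsilon)^{k(n+m+1)}$ (Candès and Plan, 2011, Lemma 3.1).

**(F2)** Any $l\ge q$ polynomials of degree at most four in $q$ real variables take at most $(Cl/q)^q$ sign vectors in $\{-,0,+\}^l$ (Warren, 1968; Pollack and Roy, 1993).

**(F3)** Let $T$ be $\pi$-random, let $|v_a|\le1$, and let the $\chi_a$ be independent standard normal variables or random signs, independent of $T$. Then
$$E\|(\chi_av_a1_T(a))\|_{op}^2\le C(m\pi+\log m).$$
Indeed, given $T$, Theorem 3.1 of Bandeira and van Handel (2016) bounds the expected norm in the Gaussian case by $C(\sqrt{D_T}+\sqrt{\log n})$, where $D_T$ is the largest row or column count of $T$. The conditional variance is at most one, and $ED_T\le C(m\pi+\log m)$. Signs follow by Jensen's inequality.

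**(F4)** Let $T$ be $\pi$-random and $Z=\max_{A\in\mathcal A}|T\cap A|$ for a fixed family $\mathcal A$. Then $Z$ is self-bounding, so $P(Z\ge t)\le(e\,EZ/t)^t$ for $t>0$ (Boucheron et al., 2000).

**(F5)** Let $T$ be $\pi$-random, and let $f(T)$ change by at most one when an entry is added or removed. Then $P(f\ge Ef+t)\le\exp\{-t^2/(2N\pi+2t/3)\}$ (Warnke, 2016; Corollary 6 of the arXiv version).

**Proof of Lemma 1.** Form the bipartite graph on two copies of the users, with the user network as biadjacency matrix. Let $e(\cdot,\cdot)$ count edges and put $\gamma=c_0/4$. Choose a partition of the $2n$ vertices that maximizes the sum of $\gamma|P||P'|-e(P,P')$ over pairs of distinct parts. This is the constant Potts objective of Traag et al. (2011). Neither merging nor splitting improves it, so
$$e(P,P')\le\gamma|P||P'|,\qquad e(A,P\setminus A)\ge\gamma|A||P\setminus A|\quad(A\subset P).$$
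Summing degrees over $P$ and using the first inequality gives $c_0n|P|\le|P|^2+2\gamma n|P|$. Hence $|P|\ge c_0n/2$. By the second, the graph induced on $P$ has minimum degree at least $cn$ and conductance at least $c$. Its two sides $U,U'$ therefore have at least $cn$ vertices each. By Cheeger's inequality, its degree-normalized biadjacency matrix has second singular value at most $1-c$.

Do the same for items, obtaining parts with sides $I,I'$. The left sides $U$ and $I$ are the groups. For $V=U\times I$, put $V'=U'\times I'$ and $B=V\cup V'$. Then (a) holds because $1_B=1_V+1_{V'}-1_{V\cap V'}$.

The bipartite graph of neighbors between $V$ and $V'$ has degrees at least $cN$, which gives (b). Its normalized biadjacency matrix is a Kronecker product, so its second singular value is also at most $1-c$. The resulting Poincaré inequality, applied to $\theta$ on both sides, gives (c). For equivalence relations, take $B=V$ and let $t$ be the mean over $V$. □

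**Proof of Lemma 2.** Reveal the covariates one at a time, starting with those outside all strips. Call a strip entry a *collision* if its covariate is within $2\rho$ of an earlier one. Its conditional probability of being a collision is at most $1/(8\mu)$. Thus there are at most $Km/4$ collisions, except with probability $e^{-Km/24}$.

Suppose a strip entry is within $\rho$ of another entry but is not a collision. Then that other entry comes later and is a collision. Each collision accounts for at most one such entry, since two of them would be within $2\rho$ of each other. At most $Km/2$ strips therefore fail to be isolated. □

The next lemma says that a random set has small overlap with every level set of a low-rank matrix.

**Lemma 3** *Let $T$ be $\pi$-random. Let $Z$ be the maximum of $|\{a\in T:|\phi_a|\ge1\}|$ over matrices with $\operatorname{rank}\phi\le6K$ and $\|\phi\|_F^2\le k$. Then*
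$$EZ\le\pi k+C\sqrt{kK(m\pi+\log m)}.$$

**Proof.** The function $g(t)=\min\{1,(2|t|-1)_+\}$ is 2-Lipschitz and satisfies $1(|t|\ge1)\le g(t)\le t^2$. Symmetrization and contraction give
$$EZ\le\pi k+CE\sup_\phi\sum_a\chi_a1_T(a)\phi_a.$$
The nuclear norm of $\phi$ is at most $\sqrt{6Kk}$, so (F3) finishes the proof. □

**Setting for the upper bounds.** Fix a set $B$ from Lemma 1. Put $\delta=\beta/52$ and $\xi_{ab}=N^s\|x_a-x_b\|^\alpha$. We choose, in this order, a large $C_1$, a small $\zeta_0$, a large $C_*$ and a small $c_*$. In Lemmas 4 and 5, the other constants do not depend on these four.

Take $\zeta=0$ for Theorem 1 and $\zeta=\zeta_0$ for Theorem 3, and set
$$R^2=C_*\{N(K/n)^{2s}+Km+K^{2s+1}+N1(\zeta>0)\},\qquad H^2=C_1(1+R^2/N).$$
Then $R\le N^C$. Let $\mathcal M$ be the set of matrices supported on $B$ with rank at most $6K$ and Frobenius norm $R$. Call $\phi\in\mathcal M$ *admissible* if some $\tilde\phi$ satisfies $\|\phi-\tilde\phi\|_F\le\zeta R$ and $|\tilde\phi_a-\tilde\phi_b|\le\xi_{ab}$ for all neighbors $a,b\in B$.

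**Lemma 4** *With probability at least $1-N^{-2}$, every admissible $\phi$ satisfies*
$$\sum_a\phi_a^2\,1(|\phi_a|\ge H)\le\delta R^2.\tag{5}$$

**Proof.** *Step 1: levels and cells.* Consider the $O(\log N)$ levels $h=2^jH\le R$, $j\ge0$. An entry has level $h$ if $h\le|\phi_a|<2h$. For each level put
$$k=R^2/h^2\le N/C_1,\qquad\kappa=\min(h^{1/s},N).$$
All values of $\kappa$ are large by the choice of $C_1$ and $c_*$.

Define $\rho$ by $N^s(2\rho)^\alpha=\kappa^s/4$, and partition $\mathcal X$ into the Voronoi cells of a maximal $\rho$-separated set. By Assumption 1, each covariate falls in each cell with probability between $c\kappa/N$ and $C\kappa/N$. There are at most $CN/\kappa$ cells, and $\xi_{ab}\le h/4$ within a cell. We say that an entry lies in a cell when its covariate does.

Entries with $|\tilde\phi_a|<|\phi_a|/2$ contribute at most $4\zeta^2R^2$ to (5). We discard them.

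*Step 2: thin cells.* A random coloring shows that $B$ has a fixed partition into two parts such that every $a\in B$ has at least $\beta N/4$ neighbors in each. A cell is *thin for $a$* if it contains fewer than $c_2\kappa$ neighbors of $a$ from the part not containing $a$. For a small constant $c_2$, this has probability at most $e^{-c\kappa}$.

If $\kappa\ge\log^2N$, no cell is thin for any entry, except with probability $N^{-4}$. Suppose $\kappa<\log^2N$, so that $h=\kappa^s$. By bounded differences, for every $a$ the number of thin cells exceeds its mean by at most $N^{2/3}$, except with probability $N^{-4}$.

Condition on covariates of one part for which this holds. The entries of the other part that lie in a cell thin for them form a $\pi$-random set with $\pi=Ch^{-4}$, because
$$Ce^{-c\kappa}+C\kappa N^{-1/3}\le Ch^{-4}.$$
Apply Lemma 3 to the matrices $\phi/h$. Since $\log m\le mh^{-4}$ and $Km\le kh^2$, it gives $EZ\le Ck/h$. Also $k/h\ge\sqrt m$, so (F4) gives $Z\le Ck/h$ except with probability $e^{-\sqrt m}$. Summing over both parts and all levels, entries in thin cells contribute at most $CR^2/H$.

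*Step 3: heavy cells.* Every remaining entry of level $h$ lies in a *heavy* cell, meaning one that contains at least $c_2\kappa$ entries with $|\tilde\phi_b|\ge h/4$. Since $\|\tilde\phi\|_F\le2R$, the numbers $\ell_h$ of heavy cells satisfy
$$\sum_hh^2\kappa_h\ell_h\le C_2R^2\tag{6}$$
for a constant $C_2$.

We need only consider levels with $k\ge\kappa/C_2$, as the others have no heavy cell. For these levels $k\ge c\min\{N,R^{2/(2s+1)}\}$, and hence
$$k\kappa^{-1/2}\ge c\sqrt k\ge m^c,\qquad K/k\le C\big(c_*+C_*^{-1/(2s+1)}\big).\tag{7}$$
The number of families of at most $C_2k/\kappa$ cells is at most
$$\exp\{Ck\kappa^{-1}\log(N/k)\}.\tag{8}$$
Put $Q=N/R^2\le n/K$, so that $N/k=Qh^2$.

*Step 4: levels with $h^8\le Q$.* If such a level exists, then $Q\ge C_1^4$. The entries lying in a fixed family counted in (8) form a $(Ck/N)$-random set. Since $K/k\le h^2/m\le m^{-3/4}$ and $Q\le m$, Lemma 3 gives
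$$EZ\le Ck\big\{Q^{-1}+(K/n+K\log m/k)^{1/2}\big\}\le CkQ^{-1/4}.$$
Take $t=k(h^{-1}+\kappa^{-1/2})\ge kQ^{-1/8}$. By (F4),
$$P(Z\ge t)\le\exp\{-k\kappa^{-1/2}(\log Q)/9\}.$$
Here $\log(N/k)\le2\log Q$ and $\kappa$ is large. By (7) and (8), $Z<t$ therefore holds for all families, except with probability $\exp(-cm^c)$. These levels contribute at most $4R^2\sum_h(h^{-1}+\kappa_h^{-1/2})$.

*Step 5: the other levels.* List them as $h_1<\dots<h_J$, with corresponding $k_j,\kappa_j$. For these, $\log(N/k_j)\le10\log h_j\le C\log\kappa_j$. We treat them together, to avoid losing a factor for their number.

Fix nonrandom families $\mathcal C_j$ of $\ell_j$ cells of level $h_j$ that satisfy (6). Let $T_j$ be the set of entries that lie in a cell of $\mathcal C_j$ but in no cell of any $\mathcal C_l$ with $l>j$. By (6), an entry lies in one of the chosen cells with probability at most $C/C_1\le1/2$. Given $T_{j+1},\dots,T_J$, the set $T_j$ is therefore $\pi_j$-random, with $\pi_j=C\ell_j\kappa_j/N\le1$.

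Put $g_j(t)=\min\{h_j,(2|t|-H)_+\}$ and
$$F(T_1,\dots,T_J)=\sup_{\phi\in\mathcal M}\sum_jh_j\sum_{a\in T_j}g_j(\phi_a).$$
An entry of level $h_j$ in a cell of $\mathcal C_j$ belongs to some $T_l$ with $l\ge j$, and it adds at least $h_j^2\ge\phi_a^2/4$ to the sum. It thus suffices to bound $F$ uniformly over the families.

Let $T'_1,\dots,T'_J$ be independent of each other and of the covariates, with $T'_j$ containing each entry independently with probability exactly $\pi_j$. By (6), $v=\sum_jh_j^2\pi_j\le CR^2/N$. Since $g_j(t)\le t^2/H$ and $h_j\ge H$, symmetrization and contraction give
$$EF(T')\le\frac{vR^2}{H^2}+CE\sup_{\phi\in\mathcal M}\langle\Xi,\phi\rangle,\qquad\Xi_a=\sum_jh_j\chi_{ja}1_{T'_j}(a),$$
where the $\chi_{ja}$ are independent signs. The $\Xi_a$ are independent and symmetric, with variance $v$ and fourth moment at most $h_J^2v+3v^2$. Consequently
$$E\operatorname{tr}(\Xi\Xi^T)^2=NE\Xi_a^4+N(n+m-2)v^2\le CR^4(1/k_J+1/n).$$
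Hölder's inequality for singular values gives $\langle\Xi,\phi\rangle\le R\{6K\operatorname{tr}(\Xi\Xi^T)^2\}^{1/4}$. Therefore
$$EF(T')\le CR^2\{1/C_1+(K/k_J+K/n)^{1/4}\}.\tag{9}$$

We pass from $T'$ to $T$ one level at a time. Let $F_j$ be the expectation of $F(T'_1,\dots,T'_{j-1},T_j,\dots,T_J)$ over the primed sets. Then $F_1=F(T)$ and $F_{J+1}=EF(T')$. Since $F$ is increasing in each set,
$$E(F_j\mid T_{j+1},\dots,T_J)\le F_{j+1}.$$
Changing one entry of $T_j$ changes $F_j$ by at most $h_j^2$, and $N\pi_j\le Ck_j$. By (F5),
$$P\big(F_j>F_{j+1}+R^2\kappa_j^{-1/4}\big)\le\exp(-ck_j\kappa_j^{-1/2}).\tag{10}$$

The event in (10) depends on the families only through $\mathcal C_j,\dots,\mathcal C_J$ and the integers $\ell_1,\dots,\ell_{j-1}$. By (8) and the geometric decay of $k_l$, the logarithm of the number of these choices is at most
$$C\log^2N+Ck_j\kappa_j^{-1}\log\kappa_j.$$
By (7), and because $\kappa_j$ is large, this is at most half the exponent in (10). Outside probability $N^{-4}$, all families thus satisfy $F(T)\le EF(T')+R^2\sum_j\kappa_j^{-1/4}$.

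Adding the contributions and using (7) and (9), the left side of (5) is at most $CR^2(\zeta^2+C_1^{-c}+C_*^{-c}+c_*^c)\le\delta R^2$. The failure probabilities sum to less than $N^{-2}$. □

**Lemma 5** *With probability at least $1-N^{-2}$, no admissible $\phi$ satisfies both (5) and*
$$\sum_{a,b\in B,\ a\sim b}(\phi_a-\phi_b)^2\ge\beta NR^2.\tag{11}$$

**Proof.** Let $\Phi$ be the nonrandom set of $\phi\in\mathcal M$ that satisfy (5) and (11). By (F1), it contains an $\epsilon R$-net of size $e^{CKm}$, where $\epsilon$ is a constant fixed in Step 4. Fix a net point $\psi$. We show that, with very high probability, no admissible member of $\Phi$ lies within $\epsilon R$ of $\psi$.

*Step 1: entries that differ from many neighbors.* Put $\tau^2=\delta R^2/N$. A neighbor $b\in B$ of $a$ is a *contrast* for $a$ if $|\psi_a-\psi_b|\ge\sqrt\delta|\psi_a|$. Call $a$ *active* if $\tau\le|\psi_a|<H$ and it has at least $\delta N$ contrasts.

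The terms of (11) with $|\psi_b|\le|\psi_a|$ sum to at least $\beta NR^2/2$, and each is at most $4\psi_a^2$. Entries $a$ with $|\psi_a|<\tau$ contribute at most $4\delta NR^2$, and so do those with $|\psi_a|\ge H$. Entries with fewer than $\delta N$ contrasts contribute at most $5\delta NR^2$. Since $13\delta=\beta/4$, the active entries satisfy $\sum\psi_a^2\ge\beta R^2/16$.

By a random choice, there is a two-coloring in which every active entry has at least $\delta N/4$ contrasts of each color. Let $A$ be the active entries of the color that carries more of this sum. Then $\sum_{a\in A}\psi_a^2\ge\beta R^2/32$, and each $a\in A$ has at least $\delta N/4$ contrasts outside $A$.

*Step 2: independent close pairs.* Let $\rho_0^d=c_0/(2N)$. For each $a\in A$, scan its contrasts outside $A$ in a fixed order, keeping one if its covariate is farther than $\rho_0$ from all those already kept. Each is kept with conditional probability at least $1/2$. Except with probability $Ne^{-cN}$, all the kept sets $G_a$ have size at least $\delta N/16$. Condition on covariates outside $A$ for which this holds.

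Set
$$\rho_a=\min\big\{\rho_0/2,\ \big(\sqrt\delta|\psi_a|/(4N^s)\big)^{1/\alpha}\big\}.$$
The balls of radius $\rho_a$ around $x_b$, $b\in G_a$, are disjoint. The covariate $x_a$ falls in each with probability at least $cN^{-1}\min(1,|\psi_a|^{1/s})$.

Let $\Lambda=H^2$ if $s\ge1/2$, and $\Lambda=\max(H^2,\tau^{2-1/s})$ otherwise. Then $\min(1,t^{1/s})\ge t^2/\Lambda$ on $[\tau,H]$. By independent thinning, we obtain independent variables $Y_a\in G_a\cup\{\emptyset\}$, $a\in A$, such that for $b\in G_a$,
$$P(Y_a=b)=\frac{c_3\psi_a^2}{\Lambda N},\qquad Y_a=b\ \Longrightarrow\ \xi_{ab}\le\sqrt\delta|\psi_a|/4.\tag{12}$$
Call $(a,Y_a)$ a *mark* if $Y_a\ne\emptyset$. The expected number $M$ of marks is at least $cR^2/\Lambda$. Moreover,
$$\frac{R^2}{H^2}\ge\frac{\min(R^2,N)}{2C_1},\qquad R^2\tau^{1/s-2}=\frac{N\tau^{1/s}}{\delta}\ge(\delta C_*)^{1/(2s)}Km.$$
Thus $R^2/\Lambda$ exceeds any prescribed multiple of $Km$ once $C_*$ is large and $c_*$ is small. The number of marks lies in $[M/2,2M]$ except with probability $2e^{-M/8}$.

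*Step 3: an admissible matrix accepts many marks.* Say that $\phi$ *accepts* $(a,b)$ if $|\phi_a-\phi_b|\le\sqrt\delta|\psi_a|/2$. For admissible $\phi$, let
$$D=\{a:|\phi_a-\tilde\phi_a|>\sqrt\delta\tau/8\},$$
so that $|D|\le64\zeta^2N/\delta^2$. By (12), $\phi$ accepts every mark with neither endpoint in $D$. If $\zeta=0$, then $D$ is empty.

If $\zeta=\zeta_0$, then $\tau\ge1$, so $\Lambda=H^2$ and $M\ge cN/C_1$. For a fixed $D$, the expected number of marks meeting it is at most $C|D|\le M/32$, when $\zeta_0$ is small. The actual number exceeds $M/8$ with probability at most $e^{-cM}$. There are at most $\exp\{CN\zeta_0^2\log(1/\zeta_0)\}\le e^{cM/2}$ possible sets $D$.

In both cases, outside probability $Ce^{-cM}$, there are at most $2M$ marks and every admissible matrix accepts at least $3M/8$ of them.

*Step 4: a matrix near $\psi$ does not.* Fix $\phi\in\Phi$ such that $y=\phi-\psi$ has $\|y\|_F\le\epsilon R$. If $\phi$ accepts $(a,b)$ with $b\in G_a$, then $(y_a-y_b)^2\ge\delta\psi_a^2/4$. By (12), the expected number of marks it accepts is at most
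$$\frac{C}{\Lambda N}\sum_{a,b}(y_a-y_b)^2\le\frac{C\epsilon^2R^2}{\Lambda}\le\frac M{16}$$
for a small constant $\epsilon$.

We make this uniform by the double sampling argument of Vapnik and Chervonenkis (1971). Let $\mathcal E$ be the event that there are at most $2M$ marks and some such $\phi$ accepts at least $3M/8$. Draw an independent copy $Y'$ of $Y$. Given $Y\in\mathcal E$ and a witness $\phi$, Markov's inequality shows that, with probability at least $1/2$, the copy has at most $4M$ marks and $\phi$ accepts at most $M/4$ of them. So with probability at least $P(\mathcal E)/2$, there are at most $6M$ marks in total, and some $\phi\in\mathcal M$ accepts at least $M/8$ more from $Y$ than from $Y'$.

Condition on the unordered pairs $\{Y_a,Y'_a\}$. Acceptance of a given mark is a polynomial inequality of degree four in the $q=6K(n+m)$ entries of a factorization of $\phi$. By (F2), there are at most $(CM/q)^q$ acceptance patterns. For each pattern, Hoeffding's inequality for the random orders of the pairs bounds the probability of an excess of $M/8$ by $e^{-M/768}$. Since $M/q$ is large,
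$$P(\mathcal E)\le2(CM/q)^qe^{-M/768}\le e^{-cM}.$$
A union bound over the net gives total failure probability at most $e^{CKm}(Ne^{-cN}+Ce^{-cR^2/\Lambda})\le N^{-2}$. □

**Proof of Theorem 1.** Apply Lemmas 4 and 5 with $\zeta=0$ to each of the boundedly many sets $B$. Given $\theta\in\mathcal H_K$, take $t$ from Lemma 1(c) and put $\phi_a=N^s(\theta_a-t)1_B(a)$. This matrix has rank at most $3(K+1)\le6K$. If $\|\phi\|_F\ge R$, rescaling it to norm $R$ gives an admissible matrix satisfying (11), contrary to the two lemmas. Summing over blocks,
$$\mathrm{RMSE}^2(\theta,\mathcal B)\le CR^2N^{-2s-1}\le CW^2.$$

For the lower bound, use independent random signs in (3). The summands are orthogonal, have equal norms, and number at least $Km/2\ge2\dim\mathcal B$. On average, projection onto $\mathcal B$ therefore captures at most half of $\|\theta\|_F^2$. The two choices of $\mu$ give the lower bounds $cw_1$ and $cw_2$.

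If $K^{2s}\le m$, then $w_3\le w_2$. Otherwise the construction (4) succeeds with probability at least $1-N^{-2}$. It has at most $K$ nonzero entries, so projection onto $\mathcal B$ captures at most a fraction $K/(\beta N)\le1/2$ of its squared norm. This gives $cw_3$. □

**Proof of Theorem 2.** Condition on covariates for which the events in the preceding proof hold.

*Upper bounds.* For a block $V$, let $t_V$ be the mean of $\theta$ on $V$ and let $N_V=|\Omega\cap V|$. A sum $Z$ of independent Bernoulli variables satisfies $E(1+Z)^{-1}=\int_0^1Ez^Z\,dz\le1/EZ$. With the convention $0/0=0$, it follows that for $a\in V$,
$$E\frac{1(a\in\Omega)}{N_V}\le\frac CN,\qquad E\frac{1(N_V\ge1)}{N_V}+P(N_V=0)\le\frac C\nu.$$
By Jensen's inequality, the block average estimates $t_V$ with mean squared error at most $C\nu^{-1}+CN^{-1}\sum_{a\in V}(\theta_a-t_V)^2$. By Theorem 1, the risk of block means is at most $C(\nu^{-1}+KW^2)$. The zero estimator has risk at most $L^2$.

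The spectral estimator is needed only if $Km/\nu\le KW^2$. Since $W\le3m^{-s}$, we then have $pm\ge pn\ge W^{-2}\ge\log m$. Its error matrix has rank at most $2K$ and operator norm at most $2\|\tilde r-\theta\|_{op}$. Symmetrization and (F3), applied separately to signal and noise, bound its risk by
$$\frac{CK(pm+\log m)}{p^2N}\le\frac{CKm}\nu.$$

*Lower bounds.* Testing the constant matrices $0$ and $c\nu^{-1/2}$ gives $\mathcal R^2\ge c/\nu$. If $s\ge1$, this suffices, because $K^2\le N$ implies
$$KW^2\le C(KN^{-2}+K^4N^{-3})\le C/\nu.\tag{13}$$

For $s<1$, use the family (3) with the amplitude
$$t^2=\min\{c_1^2K\rho^{2\alpha}/4,\ L^2,\ \sigma^2/(4p\mu)\}.$$
All its members lie in $\Theta$. Reversing one sign changes the law of the data by Kullback–Leibler divergence at most $2p\mu t^2/\sigma^2\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator misidentifies a constant fraction of the signs on average. Hence $\mathcal R^2\ge cKm\mu t^2/N$.

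If $s\le1/2$, take $\mu=\lfloor n/K\rfloor$. The bound becomes $c\min\{Kw_1^2,1,Km/\nu\}$, and $W\le3w_1$. If $s>1/2$ and $K^{2s}\le m$, take $\mu=1$. Then $t^2\ge cKN^{-2s}$, the bound becomes $cKw_2^2$, and $W\le3w_2$. □

**Proof of Corollary 1.** Part (i) follows from (13).

For (ii), we have $s=\alpha\le1$. Then $\nu^{-1}\le\eta^3$ and $K(w_1^2+w_2^2)\le2K\nu^{-2s}=2\eta^{2+4s}$. The term $w_3$ matters only for $s>1/2$, where
$$Kw_3^2=K^{2s+2}N^{-2s-1}\le(KN^{-2s})^{3/(4s+2)}\le\eta^3.$$
It suffices to check the middle inequality at $K=\sqrt N$, where it reduces to $4s^2-4s+3/2\ge0$.

For (iii), $W\asymp n^{-3s}$ when $s\le1/2$. When $s>1/2$, both $W$ and $n^{-3s}$ are $O(1/n)=O(\nu^{-1/2})$. □

**Proof of Theorem 3.** Apply Lemmas 4 and 5 with $\zeta=\zeta_0$. For each $B$, take $t$ from Lemma 1(c) applied to $\vartheta$, and put
$$\phi_a=N^s(\vartheta_a-t)1_B(a),\qquad\tilde\phi_a=N^s(\theta_a-t)1_B(a).$$
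If $\|\phi\|_F\ge R$ and $\|\phi-\tilde\phi\|_F\le\zeta_0\|\phi\|_F$, rescaling gives an admissible matrix satisfying (11), which is impossible. Hence $\|\phi\|_F\le R+\|\phi-\tilde\phi\|_F/\zeta_0$. Summing over blocks,
$$\mathrm{RMSE}(\vartheta,\mathcal B)\le C\{N^{-s}+w_3+\mathrm{RMSE}(\vartheta,\theta)\}.$$
The triangle inequality completes the proof. □
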